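# A change of coordinates explains operator conditioning in physics-informed machine learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** De Ryck, Bonnet, Mishra and de Bézenac compared the matrix $\mathbb A$ that drives linearized physics-informed training with an operator $\mathcal A\circ TT^*$ built from the PDE and the tangent kernel. They showed that $\kappa(\mathbb A)\ge\kappa(\mathcal A\circ TT^*)$, with equality when a Gram matrix is invertible. We prove this from a single identity, which shows that the operator is a restriction of the matrix written in other coordinates. The argument uses no min–max principle, matrix inverse, or theorem on the spectra of products. It also covers boundary terms and redundant parameters. We add a short proof of the same authors' preconditioning theorem for the Poisson equation.

## 1 Introduction

Physics-informed models approximate the solution of a partial differential equation (PDE) by minimizing its residual over a parametric family of functions (Raissi et al., 2019). Gradient descent on such losses often stalls, even for simple linear equations (Krishnapriyan et al., 2021).

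De Ryck et al. (2024) explained this through conditioning. Once training is linearized, its speed depends on the condition number of a matrix $\mathbb A$. Their main theorem, Theorem 2.4, ties this number to the Hermitian square $\mathcal A=\mathcal D^*\mathcal D$ of the differential operator, composed with the integral operator $TT^*$ of the tangent kernel. Their proof compares extremal Rayleigh quotients. The other route known to us matches nonzero eigenvalues by exchanging the factors of a product, as discussed in Section 4.

Is a comparison of two spectral problems needed at all? It is not, because the scalar product in which the theorem is posed already makes $T^*$ an isometry. Our contributions are as follows.

- We prove the full theorem, including the case of singular $\mathbb A$, from the identity $T^*(\mathcal ATT^*)=(T^*\mathcal AT)T^*$.
- We read off the whole spectrum, the exact case of equality, and a convergence rate that remains valid for redundant parameters.
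- We reprove their Theorem 3.1, on preconditioned Fourier features, by the triangle inequality.

All proofs are in the supplementary material (**SM**). None relies on a result of the papers cited.

## 2 Analyzing operator conditioning by a change of coordinates

**Setting.** Let $\Omega\subset\mathbb R^d$ be bounded and open, and let $\mathcal D$ be a linear differential operator. To solve $\mathcal Du=f$ in $\Omega$ with $u=g$ on $\partial\Omega$, one trains a model $u_\theta$, $\theta\in\mathbb R^n$, on the loss

$$L(\theta)=\tfrac12\|\mathcal Du_\theta-f\|^2_{L^2(\Omega)}+\tfrac\lambda2\|u_\theta-g\|^2_{L^2(\partial\Omega)}.$$

The *features* at the initial parameter $\theta_0$ are $\phi_i=\partial_{\theta_i}u_\theta|_{\theta=\theta_0}$. We write $\mathcal H$ for their span and assume $\mathcal H\neq\{0\}$. Gradient descent on the model linearized at $\theta_0$ is

$$\tilde\theta_{k+1}=\tilde\theta_k-\eta\big(\mathbb A(\tilde\theta_k-\theta_0)-\mathbb B\big),\qquad \tilde\theta_0=\theta_0,\tag{2.1}$$

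where

$$\begin{aligned}\mathbb A_{ij}&=\langle\mathcal D\phi_i,\mathcal D\phi_j\rangle_{L^2(\Omega)}+\lambda\langle\phi_i,\phi_j\rangle_{L^2(\partial\Omega)},\\ \mathbb B_i&=\langle f-\mathcal Du_{\theta_0},\mathcal D\phi_i\rangle_{L^2(\Omega)}+\lambda\langle g-u_{\theta_0},\phi_i\rangle_{L^2(\partial\Omega)}.\end{aligned}\tag{2.2}$$

The matrix $\mathbb A$ is symmetric and positive semidefinite. Throughout, $\kappa=\lambda_{\max}/\lambda_{\min}$ is the ratio of the extreme eigenvalues, with $\kappa=\infty$ if $\lambda_{\min}=0$.

**The operator and its condition number.** Following De Ryck et al. (2024), we first take $\lambda=0$ and assume that the features lie in the domain of $\mathcal A=\mathcal D^*\mathcal D$. Remark 2.3 removes both restrictions. For $v\in\mathbb R^n$ and $h,h'\in L^2(\Omega)$, they define

$$Tv=\sum_{i=1}^nv_i\phi_i,\qquad T^*h=\big(\langle\phi_i,h\rangle_{L^2(\Omega)}\big)_{i=1}^n,\qquad\langle h,h'\rangle_{\mathcal H}=T^*h\cdot T^*h'.\tag{2.3}$$

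The last form is a scalar product once functions with the same image under $T^*$ are identified, that is, on

$$X=L^2(\Omega)/\ker T^*.$$

Since $\mathcal ATT^*h$ depends only on $T^*h$, the operator $\mathcal A\circ TT^*$ acts on $X$, and its condition number is taken there. This is the quantity used by De Ryck et al. (2024, SM A.5), whose extreme eigenvalues are the supremum and infimum of $\langle h,\mathcal ATT^*h\rangle_{\mathcal H}$ over $\|T^*h\|_2=1$.

The second sentence of the following theorem (proved in **SM** A.1) is their Theorem 2.4.

**Theorem 2.1.** *The operator $\mathcal A\circ TT^*$ on $X$ is unitarily equivalent to the restriction of $\mathbb A$ to the invariant subspace $V=\operatorname{ran}T^*$. In particular,*

$$\kappa(\mathbb A)\ge\kappa(\mathcal A\circ TT^*),$$

*with equality if the Gram matrix $(\langle\phi_i,\phi_j\rangle_{\mathcal H})_{ij}$ is invertible.*

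The part of $\mathbb A$ that the restriction omits is zero. This gives a complete description (proved in **SM** A.2).

**Corollary 2.2.** *Counted with multiplicity, the eigenvalues of $\mathbb A$ are those of $\mathcal A\circ TT^*$ on $X$, together with $n-\dim\mathcal H$ zeros. The inequality in Theorem 2.1 is strict exactly when the features are linearly dependent and $\mathcal D$ is injective on $\mathcal H$.*

**Remark 2.3.** The proof of Theorem 2.1 uses only that the symmetric positive semidefinite matrix $\mathbb A$ equals $T^*\mathcal AT$. It therefore also applies for $\lambda>0$, with the operator $\mathcal A=\mathbf 1_\Omega\,\mathcal D^*\mathcal D+\lambda\mathbf 1_{\partial\Omega}\,\mathrm{Id}$ of De Ryck et al. (2024, Remark 2.5). If $\mathcal A$ is understood weakly, it applies whenever (2.2) is defined. Details are in **SM** A.3.

**Convergence of the linearized iteration.** One redundant parameter makes $\kappa(\mathbb A)$ infinite. The iteration never moves in redundant directions, however, so the operator still controls its speed (proved in **SM** A.4).

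**Theorem 2.4.** *Let $\lambda\ge0$, with $\mathcal A$ as above, and suppose $\kappa(\mathcal A\circ TT^*)<\infty$. Then $\mathbb B\in V$. With $\theta^*=\theta_0+(\mathbb A|_V)^{-1}\mathbb B$, $0<c<1$ and $\eta=c/\lambda_{\max}(\mathbb A)$, the iterates (2.1) satisfy*

$$\|\tilde\theta_k-\theta^*\|_2\le\Big(1-\frac{c}{\kappa(\mathcal A\circ TT^*)}\Big)^k\|\theta_0-\theta^*\|_2\qquad\text{for all }k\in\mathbb N.$$

For invertible $\mathbb A$ we have $V=\mathbb R^n$, and this is Theorem 2.3 of De Ryck et al. (2024).

## 3 Preconditioning Fourier features for the Poisson equation

De Ryck et al. (2024) illustrate their theory with $\mathcal D=d^2/dx^2$ on $(-\pi,\pi)$ and the features

$$\phi_0=\tfrac1{\sqrt{2\pi}},\qquad\phi_{-k}=\tfrac1{\sqrt\pi}\cos kx,\qquad\phi_k=\tfrac1{\sqrt\pi}\sin kx\qquad(1\le k\le K).$$

With the endpoints identified, the matrices before and after preconditioning are

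$$\mathbb A(\lambda)=\mathbb D+\lambda vv^\top,\qquad\tilde{\mathbb A}(\lambda,\gamma)=\mathbb P\,\mathbb A(\lambda)\,\mathbb P.$$

Here $v=(\phi_k(\pi))_{|k|\le K}$. The matrices $\mathbb D$ and $\mathbb P$ are diagonal, with $\mathbb D_{kk}=k^4$, $\mathbb P_{00}=\gamma$, and $\mathbb P_{kk}=k^{-2}$ for $k\ne0$. We take $\lambda>0$ and $\gamma\neq0$, since $\tilde{\mathbb A}$ is singular when $\lambda\gamma=0$. The next result (proved in **SM** B.1) is their Theorem 3.1 with explicit constants.

**Theorem 3.1.** *For every $K\ge1$:*

1. $\kappa(\mathbb A(\lambda))\ge K^4$.
2. $\kappa(\tilde{\mathbb A}(\lambda,\gamma))\le\max\big\{\frac{\lambda\gamma^2}{2\pi},\frac{2\pi}{\lambda\gamma^2}\big\}\big(1+\sqrt{2\lambda/\pi}\big)^4$, *a bound independent of $K$.*
3. $1\le\kappa(\tilde{\mathbb A}(2\pi/\gamma^2,\gamma))\le(1+2/|\gamma|)^4$. *This condition number is therefore $1+O(1/\gamma)$ and tends to $1$ as $\gamma\to+\infty$.*

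## 4 Discussion

**Summary.** In the coordinates $T^*h$, the operator $\mathcal A\circ TT^*$ is the matrix $\mathbb A$ with the redundant parameter directions removed. The inequality holds because a restriction has no new eigenvalues. Equality holds under the Gram hypothesis because nothing is removed.

**Related Work.** The framework, the condition number comparison and the preconditioner of Section 3 are due to De Ryck et al. (2024). The comparison also appears in the survey of De Ryck & Mishra (2024, Theorem 7.10). Later work on preconditioning physics-informed losses includes Tepakbong et al. (2026) and Wen et al. (2026).

The original proof verifies self-adjointness and applies the min–max principle at each end of the spectrum. It then constructs a right inverse of $T^*$ and makes a second pair of variational comparisons to get equality. We keep its starting point, $\mathbb A=T^*\mathcal AT$, and need none of the later steps.

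The shortest alternative we know uses the classical fact that $PQ$ and $QP$ have the same nonzero eigenvalues (for matrices, see Horn & Johnson, 2013, Theorem 1.3.22), with $P=\mathcal AT$ and $Q=T^*$. As we recall it, Rathore et al. (2024, Appendix F) argue along these lines for the Gauss–Newton matrix. The elementary proof of this fact transports eigenvectors in both directions, using two intertwining identities, and checks each time that the image is nonzero.

Our identity (A.1) is one of those two, and we do not claim it as new. The simplification is that on $X$ it suffices alone. It also handles the eigenvalue zero, for which the product argument needs a separate step. That step cannot be skipped: **SM** A.5 gives two models with the same matrix and the same operator on $L^2(\Omega)$, but with operator condition numbers $1$ and $\infty$.

Restricting a singular stiffness matrix to the complement of its redundant directions is a familiar idea for generating systems and frames (Griebel, 1994; Stevenson, 2003; Hu & Winther, 2017). Theorem 2.4 applies that idea to the present setting.

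The original proof of Theorem 3.1 uses interlacing and the characteristic polynomial of a rank-one update (Golub, 1973). It yields the exact preconditioned eigenvalues. Ours yields only bounds, which suffice for the theorem.

**Limitations and Future Work.** Like the theorems they reprove, our results concern linear differential operators and linearized training. We do not address how closely (2.1) follows the training of a nonlinear network. In that case $V$ changes with the parameters, and its motion would have to be controlled.

---

# Supplementary material

## A Details for Section 2

### A.1 Proof of Theorem 2.1

*Proof.* Since $\langle\phi_i,\mathcal D^*\mathcal D\phi_j\rangle=\langle\mathcal D\phi_i,\mathcal D\phi_j\rangle$, we have $T^*\mathcal AT=\mathbb A$, and hence

$$T^*(\mathcal ATT^*)=\mathbb A\,T^*.\tag{A.1}$$

By the definition (2.3), $T^*$ is an isometry of $X$ onto $V$. So (A.1) says that $\mathbb A$ preserves $V$ and that this isometry turns $\mathcal A\circ TT^*$ into $\mathbb A|_V$. The eigenvalues of this symmetric restriction are among those of $\mathbb A$, which gives the inequality.

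If the Gram matrix $(T^*\phi_i\cdot T^*\phi_j)_{ij}$ is invertible, the $n$ vectors $T^*\phi_i\in V$ are linearly independent. Then $V=\mathbb R^n$ and $\mathbb A|_V=\mathbb A$, which gives equality. ∎

### A.2 Proof of Corollary 2.2

*Proof.* The space $V^\perp=\ker T$ has dimension $n-\dim\mathcal H$, and $\mathbb A=T^*\mathcal AT$ vanishes on it. Thus

$$\mathbb A=\mathbb A|_V\oplus0\qquad\text{on }\mathbb R^n=V\oplus\ker T.\tag{A.2}$$

With Theorem 2.1, this is the first claim.

If the features are independent, then $V=\mathbb R^n$ and equality holds. Otherwise $\kappa(\mathbb A)=\infty$, so the inequality is strict exactly when $\mathbb A|_V$ is positive definite. Since $v^\top\mathbb Av=\|\mathcal DTv\|_{L^2(\Omega)}^2$ and $T$ maps $V$ bijectively onto $\mathcal H$, this happens exactly when $\mathcal D$ is injective on $\mathcal H$. ∎

### A.3 Details for Remark 2.3

**Boundary terms.** Replace $L^2(\Omega)$ by $E=L^2(\Omega)\oplus L^2(\partial\Omega)$ in (2.3) and in the definition of $X$. Regard $\phi\in\mathcal H$ as the pair $(\phi,\phi|_{\partial\Omega})$, so that $\mathcal A\phi=(\mathcal D^*\mathcal D\phi,\lambda\phi|_{\partial\Omega})$. Then $\langle\phi_i,\mathcal A\phi_j\rangle_E=\mathbb A_{ij}$, that is, $T^*\mathcal AT=\mathbb A$. The rest of A.1 and the decomposition (A.2) are unchanged.

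One may instead put the weight $\lambda$ in the scalar product of $E$ and omit it from $\mathcal A$, with the same proof. It must occur only once: placing it in both, as written in De Ryck et al. (2024, SM A.6), gives the matrix with weight $\lambda^2$.

**Weak form.** The features may lack the regularity needed for $\mathcal D^*\mathcal D$, or integration by parts may leave boundary terms. In that case, define $\mathcal A\phi$ for $\phi\in\mathcal H$ as the unique element of the finite-dimensional space $\mathcal H$ such that

$$\langle\psi,\mathcal A\phi\rangle_{L^2(\Omega)}=\langle\mathcal D\psi,\mathcal D\phi\rangle_{L^2(\Omega)}+\lambda\langle\psi,\phi\rangle_{L^2(\partial\Omega)}\qquad\text{for all }\psi\in\mathcal H.$$

Again $T^*\mathcal AT=\mathbb A$, and the same conclusions follow.

### A.4 Proof of Theorem 2.4

*Proof.* By (2.2), $\mathbb B\cdot v=0$ whenever $Tv=0$, so $\mathbb B\in(\ker T)^\perp=V$. By Theorem 2.1, $\mathbb A|_V$ is positive definite with condition number $\kappa=\kappa(\mathcal A\circ TT^*)$. By (A.2), its largest eigenvalue is $\lambda_{\max}(\mathbb A)$.

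The error $r_k=\tilde\theta_k-\theta^*$ satisfies $r_0\in V$ and $r_{k+1}=(I-\eta\mathbb A)r_k$. On the invariant space $V$, the symmetric map $I-\eta\mathbb A$ has its eigenvalues in $[1-c,\,1-c/\kappa]$. Hence $\|r_{k+1}\|_2\le(1-c/\kappa)\|r_k\|_2$. ∎

### A.5 The role of the eigenvalue zero

Take $\lambda=0$ and the periodic operator $\mathcal D=d^2/dx^2$ on $(-\pi,\pi)$. Let $\phi_1=\pi^{-1/2}\sin x$, and let $\phi_2\equiv t$ be constant. For every $t$ we have $\mathbb A=\operatorname{diag}(1,0)$, and $\mathcal ATT^*$ is the orthogonal projection of $L^2(\Omega)$ onto the span of $\phi_1$.

- If $t=0$, then $V=\mathbb R\times\{0\}$ and $\kappa(\mathcal A\circ TT^*)=1<\kappa(\mathbb A)$.
- If $t\ne0$, the Gram matrix is invertible and $\kappa(\mathcal A\circ TT^*)=\kappa(\mathbb A)=\infty$.

The nonzero eigenvalues therefore do not determine the condition number in Theorem 2.1.

One may prefer to work on $L^2(\Omega)$ and discard zero eigenvalues of both the matrix and the operator. The two condition numbers are then equal whenever $\mathbb A\ne0$. By Corollary 2.2, it suffices to check that the operator has the same nonzero eigenvalues on $L^2(\Omega)$ as on $X$. An eigenfunction with eigenvalue $\mu\ne0$ cannot lie in $\ker T^*$, so it remains one in $X$. Conversely, if $\mathcal ATT^*h=\mu h+z$ with $T^*z=0$ and $T^*h\neq0$, then $h+z/\mu$ is an eigenfunction in $L^2(\Omega)$.

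## B Details for Section 3

### B.1 Proof of Theorem 3.1

*Proof.* Let $e_k$, $|k|\le K$, be the coordinate vectors. The sines vanish at $\pi$, so $e_1$ and $e_K$ are eigenvectors of $\mathbb A(\lambda)$ with eigenvalues $1$ and $K^4$. This proves (1).

Write $\sqrt\lambda\,\mathbb Pv=ae_0+w$ with $w\perp e_0$. Then

$$a^2=\frac{\lambda\gamma^2}{2\pi},\qquad\|w\|_2^2=\frac\lambda\pi\sum_{k=1}^K\frac1{k^4}\le\frac{2\lambda}\pi.$$

Let $\Lambda$ multiply the zeroth coordinate by $a$ and fix the others. Put $N=e_0w^\top$ and $S=(I+N)\Lambda$. For every vector $y$,

$$y^\top\tilde{\mathbb A}y=\sum_{k\ne0}y_k^2+(ay_0+w\cdot y)^2=\|Sy\|_2^2.$$

Since $N^2=0$, we have $S^{-1}=\Lambda^{-1}(I-N)$. The triangle inequality gives $\|I\pm N\|_2\le1+\|w\|_2$, so

$$\kappa(\tilde{\mathbb A})=\|S\|_2^2\,\|S^{-1}\|_2^2\le\max\{a^2,a^{-2}\}\,(1+\|w\|_2)^4.$$

This proves (2), and substituting $\lambda=2\pi/\gamma^2$ gives (3). ∎
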